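\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bKc}{\boldsymbol{K^c}}
\newcommand{\bI}{\boldsymbol{I_d}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\toP}{\overset{\mathbb{P}}{\longrightarrow}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
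\newcommand{\hL}{\widehat{\Lambda}}

\begin{document}

\title{Consistency of Hawkes Cumulant Matching\\ from Independent Centered Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof that the NPHC estimator of Achab, Bacry,
Ga\"iffas, Mastromatteo and Muzy recovers the matrix of integrated kernels of a
multivariate Hawkes process. Once its empirical mean is removed, the observed
process is exactly a sum of independent, identically distributed and centered
clusters. The variances of the second- and third-order empirical cumulants then
follow from one count of repeated indices, and no higher-order cumulant is
needed. The hypotheses are the original ones, including the condition
$H_T^2/T\to0$ on the window $H_T$. The formulas are evaluated with the two ends
of the record glued together. Some care of this kind is necessary: with the
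border rules of the original article, we show that the theorem is true precisely
when $H_T^3/T\to0$.
\end{abstract}

\section{Introduction}

Posts on a social network, orders on an exchange and earthquakes all come as
streams of timestamps in which some events trigger others. The standard model for
such data is the process of \citet{hawkes1971}. It is a vector
$\bN=(N^1,\dots,N^d)$ of counting processes, one for each node, whose stationary
version has intensities
\begin{equation*}
\lambda^i_t=\mu^i+\sum_{j=1}^d\int_{(-\infty,t)}\phi^{ij}(t-u)\,dN^j_u .
\end{equation*}
The baselines $\mu^i\ge0$ are not all zero, and the kernels $\phi^{ij}\ge0$ are
integrable on $\R_+$. The direct influence of node $j$ on node $i$ is measured by
$g^{ij}=\int\phi^{ij}$, and we write $\bG_0=[g^{ij}]$.

For $d=1$, \citet{hardiman2014} estimate $\bG_0$ from the mean and the variance
of counts. The Non Parametric Hawkes Cumulant (NPHC) method of \citet{achab2018}
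handles every $d$ by matching integrated cumulants up to order three. Its
consistency is the main theorem of their article (Theorem~2.1; we follow the
numbering of the arXiv version). The difficulty is the convergence of the
empirical cumulants when their window $H_T$ grows almost as fast as $\sqrt T$.
For the covariance, their proof expands a fourth moment into cumulants and treats
seven kinds of integrals. For the skewness, where the same expansion runs over
the $203$ partitions of six points, it only indicates that the argument is
analogous.

Cumulant expansions are the classical tool for such questions, see
\citet{brillinger1967} and \citet{brillinger1972}, and recent work on Hawkes
processes still relies on them. \citet{tang2026} bound the reduced cumulant
measures of all orders and apply them to Whittle estimation. The closest recent
argument is Lemma~4.6 of \citet{herrera2026}, which controls a second-order block
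statistic for $d=1$ by expressing its fourth cumulants through cluster sizes. We
know of no other proof of the NPHC theorem.

Our starting point is that only finitely many clusters meet the record, and that
they are independent and identically distributed. Subtracting the
\emph{empirical} mean acts on each cluster separately, and by stationarity it
centers each of them \emph{exactly}. The empirical cumulants are therefore
multilinear forms in a sum of i.i.d.\ centered terms, and there is no plug-in
error to control. In the variance of the form of order $p$, a term survives only
if each of its clusters appears at least twice, so it involves at most $p$
clusters. The first may lie anywhere, and each further one must come within
distance $H_T$ of a previous one. This gives $TH_T^{p-1}$, which is the required
bound for both $p=2$ and $p=3$.

The ingredients are classical. The clusters are those of \citet{hawkes1974}.
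Counting repeated indices is the usual way to find the variance of a
$U$-statistic \citep{hoeffding1948}, and is the elementary form of the diagram
formulas surveyed by \citet{peccati2008}. Gluing the ends of the record is the
toroidal edge correction of spatial statistics \citep{ripley1988}. Our
contribution is the exact reduction of the NPHC statistics to this setting.

The treatment of the ends matters. \citet{achab2018} use two border rules, one in
their main text and one in their proof. Both leave an error of order $H_T^3/T$ in
the empirical skewness, which the condition $H_T^2/T\to0$ does not control. We
therefore prove the theorem in its whole stated range for their formulas
evaluated on the circle. We then deduce it for both of their rules in the whole
range where it is true.

Section~\ref{sec:nphc} defines the estimator and states the results.
Section~\ref{sec:proofs} gives the proofs, and Section~\ref{sec:conclusion}
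concludes.

\section{The NPHC estimator and its consistency}
\label{sec:nphc}

Throughout, $\bN$ is stationary and $\bG_0$ has spectral radius less than one. We
view $N^i$ as a counting measure and put $\bR_0=(\bI-\bG_0)^{-1}$. The letter $c$
denotes constants that depend only on $d$, the $\mu^i$ and $\bG_0$.

\subsection{Branching structure}

The only fact about Hawkes processes that we quote is the cluster representation
(\citealp{hawkes1974}; \citealp[Example~8.3(c)]{daley2003}). Let
$\bar\mu=\sum_m\mu^m$. A \emph{cluster} $\Gamma=(\Gamma^1,\dots,\Gamma^d)$ starts
from one event at time $0$, which has type $m$ with probability $\mu^m/\bar\mu$.
Each event of type $j$ at time $u$ independently produces children of type $i$
according to a Poisson process of intensity $\phi^{ij}(\cdot-u)$. Then $\bN$ is
the superposition of independent copies of $\Gamma$, shifted to the points of a
Poisson process of rate $\bar\mu$ on $\R$.

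Let $S^i=\Gamma^i(\R)$, and let $S=\sum_iS^i$ be the size of the cluster. It is
well known \citep{hansen2015,leblanc2025} that
\begin{equation}
\label{eq:moments}
\E[S^q]<\infty\quad\text{for every }q\ge1 .
\end{equation}
We recall the short argument in Section~\ref{sec:moments}. Only $q=6$ is needed.

\subsection{Integrated cumulants}

Joint cumulants of order two and three are centered moments, and the cumulant of
order one is the mean. Campbell's formula for sums over a Poisson process
\citep[Section~3.2]{kingman1993} gives, for $p\le3$ and bounded Borel sets $A_l$,
\begin{equation}
\label{eq:campbell}
\cum\big(N^{i_1}(A_1),\dots,N^{i_p}(A_p)\big)
=\bar\mu\,\E\int_\R\prod_{l=1}^p\Gamma^{i_l}(A_l-x)\,dx .
\end{equation}
The \emph{integrated cumulants} $\Lambda^i$, $C^{ij}$ and $K^{ijk}$ are the
cumulants per unit time, integrated over all lags. That is, one takes $A_1=(0,1]$
and lets the other sets increase to $\R$. Since $\int\Gamma^i(A-x)\,dx=S^i|A|$,
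we obtain
\begin{equation}
\label{eq:cumulants}
\Lambda^i=\bar\mu\,\E[S^i],\qquad C^{ij}=\bar\mu\,\E[S^iS^j],\qquad
K^{ijk}=\bar\mu\,\E[S^iS^jS^k],
\end{equation}
as well as
\begin{equation}
\label{eq:counts}
\E N^i(A)=\Lambda^i|A|,\qquad \Var N^i(A)\le C^{ii}|A| .
\end{equation}
For cluster formulas of this kind, see \citet{jovanovic2015} and
\citet[Lemma~2.1]{kresin2026}.

Let $\bL=\operatorname{diag}(\Lambda^1,\dots,\Lambda^d)$, $\bC=[C^{ij}]$ and
$\bKc=[K^{iij}]$, and let $\odot$ be the entrywise product. The moment function
of NPHC is
\begin{equation*}
g_0(\bR)=\begin{bmatrix}
\bC-\bR\bL\bR^\top\\
\bKc-(\bR\odot\bR)\bC^\top-2[\bR\odot(\bC-\bR\bL)]\bR^\top
\end{bmatrix}.
\end{equation*}

\subsection{Estimation of the integrated cumulants}

Let $Z^i$ be the set of events of node $i$ in $(0,T]$, and let $H=H_T$ satisfy
$1\le H\le T/4$. We identify $(0,T]$ with the circle $\T=\R/T\mathbb{Z}$, so that
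windows are arcs and $|\tau-\tau'|$ is the distance on $\T$. With
$\hL^i=|Z^i|/T$ and $X^j_t=|Z^j\cap(t-H,t+H]|-2H\hL^j$, Equations (12) and (13)
of \citet{achab2018} read
\begin{align}
\label{eq:Chat}
\widehat C^{ij}&=\frac1T\sum_{\tau\in Z^i}X^j_\tau,\\
\label{eq:Khat}
\widehat K^{ijk}&=\frac1T\sum_{\tau\in Z^i}X^j_\tau X^k_\tau-\hL^i\,V^{jk},
\qquad
V^{jk}=\frac1T\sum_{\tau\in Z^j}\sum_{\tau'\in Z^k}(2H-|\tau-\tau'|)^+
-4H^2\hL^j\hL^k .
\end{align}
Let $f$ be the indicator of the arc $(-H,H]$. For signed measures
$z_1,\dots,z_p$ on $\T$, put
\begin{equation*}
B(z_1,\dots,z_p)=\int_{\T^p}\prod_{l=2}^pf(t_l-t_1)\;z_1(dt_1)\cdots z_p(dt_p).
\end{equation*}
In terms of the measures $M^i(dt)=N^i(dt)-\hL^i\,dt$ on $(0,T]$, we have the
exact identities
\begin{equation}
\label{eq:forms}
T\,\widehat C^{ij}=B(M^i,M^j),\qquad T\,\widehat K^{ijk}=B(M^i,M^j,M^k),
\end{equation}
which are checked in Section~\ref{sec:forms}.

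\subsection{Theoretical guarantee: consistency}

Let $\widehat g_{T,1}$ and $\widehat g_{T,2}$ be the two blocks of $g_0$ with
$\bL$, $\bC$ and $\bKc$ replaced by their estimators. The NPHC loss is, in the
Frobenius norm,
\begin{equation*}
\widetilde{\mathcal L}_T(\bR)=\kappa\,\|\widehat g_{T,1}(\bR)\|^2
+(1-\kappa)\,\|\widehat g_{T,2}(\bR)\|^2,\qquad
\kappa=\frac{\|\widehat{\bKc}\|^2}{\|\widehat{\bKc}\|^2+\|\widehat{\bC}\|^2}.
\end{equation*}

\begin{theorem}[Consistency of NPHC]
\label{thm:main}
Assume that
\begin{enumerate}
\item $\bR_0$ is the unique zero of $g_0$;
\item $\Theta$ is a compact set of matrices containing $\bR_0$;
\item $\bG_0$ has spectral radius less than one;
\item $H_T\to\infty$ and $H_T^2/T\to0$.
\end{enumerate}
If $\widehat{\bR}_T$ minimizes $\widetilde{\mathcal L}_T$ over $\Theta$, then
$\widehat{\bG}_T=\bI-\widehat{\bR}_T^{-1}\toP\bG_0$ as $T\to\infty$.
\end{theorem}

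The proof is in Section~\ref{sec:theorem}. It shows in particular that $\kappa$
and $\widehat{\bR}_T^{-1}$ are defined with probability tending to one. The
kernels may be unbounded and may have arbitrarily heavy integrable tails.
Averaging the estimators over permutations of their indices, as is done in
practice, does not change their limits.

\subsection{Border effects}

\citet{achab2018} evaluate \eqref{eq:Chat} and \eqref{eq:Khat} on the line, in
two ways.
\begin{description}
\item[Truncation] (their Section~2.3). Windows and distances are those of $\R$,
and only the events in $(0,T]$ are counted.
\item[Trimming] (their Section~4.5, where the length of the record is called
$T+2H_T$). In addition, the sums over $\tau\in Z^i$ are restricted to $(H,T-H]$
and divided by $T-2H$. The same is done for the intensity estimator in
$\widehat{\bL}$ and in front of $V^{jk}$, but not inside $X^j$ or $V^{jk}$.
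\end{description}

\begin{proposition}
\label{prop:border}
Let $\check\Lambda$, $\check C$, $\check K$ be the estimators given by either
rule. Under Assumptions 3 and~4, $\check\Lambda^i\toP\Lambda^i$,
$\check C^{ij}\toP C^{ij}$ and
\begin{equation}
\label{eq:border}
\check K^{ijk}=K^{ijk}+\oP(1)
+\big(\beta\,\Lambda^i\Lambda^j\Lambda^k+\oP(1)\big)\frac{H_T^3}{T},
\end{equation}
where $\beta=10/3$ for truncation and $\beta=8/3$ for trimming. If
$H_T^3/T\to0$, Theorem~\ref{thm:main} holds for both rules. Otherwise it fails
for both, already for $d=1$.
\end{proposition}

The proof of Theorem~\ref{thm:main} does not use this proposition.

\section{Technical details}
\label{sec:proofs}

We first verify Equations \eqref{eq:moments} and \eqref{eq:forms}, and then prove
the Theorem and the Proposition.

\subsection{Proof of Equation~\eqref{eq:moments}}
\label{sec:moments}

The vector $v=\sum_{k\ge0}(\bG_0^\top)^k\mathbf 1$ is positive and satisfies
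$v_m=1+\sum_ig^{im}v_i$. Hence, for small $\varepsilon>0$, we have
$\varepsilon+\sum_ig^{im}(e^{2\varepsilon v_i}-1)\le2\varepsilon v_m$ for all
$m$. Let $w_m^{(k)}$ be the mean of $e^{\varepsilon S_k}$, where $S_k$ counts the
first $k$ generations of a cluster whose root has type $m$. Then $w_m^{(0)}=1$
and $w_m^{(k+1)}=\exp\big(\varepsilon+\sum_ig^{im}(w_i^{(k)}-1)\big)$. By
induction $w_m^{(k)}\le e^{2\varepsilon v_m}$ for all $k$, so
$\E e^{\varepsilon S}<\infty$.

\subsection{Proof of Equation~\eqref{eq:forms}}
\label{sec:forms}

We have $X^j_t=\int f(u-t)\,M^j(du)$, so $\int_\T X^j_t\,dt=2H\,M^j(\T)=0$. Two
arcs of length $2H\le T/2$ centered at $\tau$ and $\tau'$ overlap on a length
$(2H-|\tau-\tau'|)^+$, so $\int_\T X^j_tX^k_t\,dt=T\,V^{jk}$. Therefore
$T\widehat C^{ij}=\int X^j\,dM^i$ and $T\widehat K^{ijk}=\int X^jX^k\,dM^i$,
which is \eqref{eq:forms}.

\subsection{Proof of the Theorem}
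\label{sec:theorem}

\subsubsection{Independent centered clusters}

Keep the clusters that have an event in $(0,T]$, and restrict them to this
interval. They form a Poisson process whose total intensity $\nu$ is positive and
at most $T\sum_i\Lambda^i$. We may thus list them as $\xi_1,\dots,\xi_n$, where
$(\xi_a)_{a\ge1}$ is an i.i.d.\ sequence and $n$ is an independent Poisson
variable with mean $\nu$. If $\Gamma_x$ denotes $\Gamma$ shifted by $x$ and
restricted to $(0,T]$, the law of $\xi_a$ is given by
\begin{equation}
\label{eq:law}
\nu\,\E\,\Phi(\xi_a)=\bar\mu\,\E\int_\R\Phi(\Gamma_x)\,dx
\end{equation}
for every nonnegative or integrable $\Phi$ that vanishes on the empty
configuration.

Let $s_a$ be the number of events of $\xi_a$, and put
\begin{equation*}
\zeta^i_a(dt)=\xi^i_a(dt)-\xi^i_a(\T)\,\frac{dt}{T},
\qquad\text{so that}\qquad M^i=\sum_{a=1}^n\zeta^i_a .
\end{equation*}
By \eqref{eq:law}, $\nu\,\E\xi^i_a(dt)=\Lambda^i\,dt$ is uniform. Hence
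\emph{each $\zeta^i_a$ has mean zero}.

Its total variation measure satisfies $|\zeta^i_a|\le\xi^i_a+s_a\,dt/T$, and has
mass at most $2s_a$. For $h\ge0$ on $\T$ and $0\le q\le5$, \eqref{eq:law} gives
$\nu\,\E[s_a^q\int h\,d\xi_a^i]\le\bar\mu\,\E[S^{6}]\int h\,dt$. Using this first
with $h=1$ and then with a general $h$, we get
\begin{equation}
\label{eq:cost}
\E\big[s_a^{q+1}\big]\le\frac{cT}{\nu},\qquad
\E\Big[s_a^q\int h\,d|\zeta^i_a|\Big]\le\frac c\nu\int_\T h\,dt .
\end{equation}

Fix $p\in\{2,3\}$ and nodes $i_1,\dots,i_p$. By \eqref{eq:forms}, the
corresponding empirical cumulant is $Y/T$, where
\begin{equation*}
Y=\sum_{\ba\in\{1,\dots,n\}^p}U_{\ba},\qquad
U_{\ba}=B(\zeta^{i_1}_{a_1},\dots,\zeta^{i_p}_{a_p}).
\end{equation*}
We call $\ba$ a \emph{word} and its entries \emph{labels}. Since
$|U_{\ba}|\le\prod_l2s_{a_l}$, each $U_{\ba}$ is square integrable. If some label
occurs exactly once in $U_{\ba}$, or exactly once in a product $U_{\ba}U_{\bb}$,
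then this term has mean zero: given the other clusters, it is linear in a
centered measure. Every nonconstant word of length at most three has such a
label, so
\begin{equation}
\label{eq:mean}
\E Y=\nu\,\E U_{1\cdots1}.
\end{equation}

\subsubsection{Proof that $\Var(Y/T)\le cH^{p-1}/T$}

Expand $Y^2=\sum_{\ba,\bb}U_{\ba}U_{\bb}$, and recall that
$\E[n(n-1)\cdots(n-r+1)]=\nu^r$. Two words without a common label contribute to
$\E Y^2$ only if both are constant, and these pairs give
$\nu^2(\E U_{1\cdots1})^2=(\E Y)^2$. So $\Var Y$ is the contribution of the pairs
of words that share a label and in which every label occurs at least twice. Such
a pair has $r\le p$ distinct labels, and we claim that
\begin{equation}
\label{eq:pair}
\E|U_{\ba}U_{\bb}|\le c\,\frac T\nu\Big(\frac H\nu\Big)^{r-1}.
\end{equation}

Indeed, $|U_{\ba}U_{\bb}|$ is at most the integral of a product of factors $f$
against $2p$ measures $|\zeta|$, and each of the $2p$ variables carries a label.
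Join two labels when some factor $f$ contains a variable of each. This graph is
connected, because the two words share a label. Order the labels so that each
one, except the first, is joined to an earlier one. Keep one factor $f$ for each
of these $r-1$ links, and bound all other factors by $1$. The last label now
appears in a single factor. Integrate over its variables and average over its
cluster. By the second bound in \eqref{eq:cost}, the result is at most $cH/\nu$,
whatever the values of the other variables. Remove the labels one after the other
in this way. The first label remains, and it gives at most $cT/\nu$ by the first
bound in \eqref{eq:cost}. This proves \eqref{eq:pair}.

The expected number of pairs of words with $r$ distinct labels is at most
$c\nu^r$. Therefore $\Var Y\le c\sum_{r=1}^pTH^{r-1}\le cTH^{p-1}$.

\subsubsection{Proof that $\E(Y/T)\to\bar\mu\,\E[S^{i_1}\cdots S^{i_p}]$}

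Let $u_T(x)$ be the value of $U_{1\cdots1}$ when $\xi_1=\Gamma_x$. By
\eqref{eq:law} and \eqref{eq:mean},
\begin{equation*}
\E(Y/T)=\bar\mu\,\E[J_T],\qquad J_T=\frac1T\int_\R u_T(x)\,dx .
\end{equation*}
The number $s(x)$ of events of $\Gamma_x$ is at most $S$ and has integral $ST$.
As $|u_T(x)|\le(2s(x))^p$, we have $|J_T|\le(2S)^p$. By dominated convergence, it
suffices to show that $J_T\to S^{i_1}\cdots S^{i_p}$ for each fixed finite
cluster $\Gamma$.

Let $\Gamma$ lie in $[0,\ell]$, and take $T$ so large that $H>\ell$. For
$0<x\le T-\ell$ the whole cluster is observed. Split each $\zeta$ in $u_T(x)$
into its atomic and uniform parts. The purely atomic term equals
$S^{i_1}\cdots S^{i_p}$, since all the factors $f$ equal $1$. Every other term
integrates some factor $f$ against $dt/T$, so its absolute value is at most
$2HS^p/T$. The remaining $x$ with $u_T(x)\ne0$ fill a set of length at most
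$2\ell$. Thus $|J_T-S^{i_1}\cdots S^{i_p}|\le cS^p(H+\ell)/T\to0$.

\subsubsection{Consistency}

By the last two steps, \eqref{eq:cumulants} and Assumption~4, we have
$\widehat C^{ij}\to C^{ij}$ and $\widehat K^{ijk}\to K^{ijk}$ in $L^2$. By
\eqref{eq:counts}, also $\hL^i\to\Lambda^i$ in $L^2$. The rest is the usual
argument for minimum contrast estimators \citep{newey1994}.

If $\mu^i>0$, then $C^{ii}$ and $K^{iii}$ are positive by \eqref{eq:cumulants},
so $\kappa\toP\kappa_0\in(0,1)$. Let $\mathcal L_0$ be the loss built from
$\kappa_0$ and $g_0$. It is nonnegative, and by Assumption~1 it vanishes exactly
at $\bR_0$. The polynomial $\widetilde{\mathcal L}_T$ has degree at most six, and
its coefficients converge in probability to those of $\mathcal L_0$. Hence
$\sup_\Theta|\widetilde{\mathcal L}_T-\mathcal L_0|\toP0$. Given $\varepsilon>0$,
compactness provides $\delta>0$ such that $\mathcal L_0\ge\delta$ on
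$\{\bR\in\Theta:\|\bR-\bR_0\|\ge\varepsilon\}$. When the supremum is below
$\delta/2$, no point of this set minimizes $\widetilde{\mathcal L}_T$. So
$\widehat{\bR}_T\toP\bR_0$, and the theorem follows because matrix inversion is
continuous at $\bR_0$. \qed

\begin{remark}
The same proof gives, on the circle, the variant with general filters and weights
in Theorem~4.2 of \citet{achab2018}. Define the estimators by \eqref{eq:forms},
with a uniformly bounded filter $f\ge0$ on $(-T/2,T/2]$ whose integral $F$
satisfies $F^2/T\to0$. The variance bound becomes $c(1+F)^{p-1}/T$. The atomic
term in the mean becomes $\sum\prod_lf(t_l-t_1)$, summed over the events $t_l$ of
$\Gamma^{i_l}$. By \eqref{eq:campbell}, $\bar\mu$ times its expectation is the
filtered cumulant, whose convergence is assumed in that theorem. The last step is
unchanged for weights $\widehat W_T\toP W$, when $W$ is positive semi-definite
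and $W\operatorname{vec}g_0$ vanishes exactly at $\bR_0$.
\end{remark}

\subsection{Proof of the Proposition}

\subsubsection{Size of the border terms}

We compare each rule with the estimators on the circle. Near the point where the
ends are glued, write $t=Hy$ with $|y|\le2$. By \eqref{eq:counts}, the
distribution function of the rescaled measure $H^{-1}N^i(H\,dy)$ on $[-2,2]$
converges in probability at each point to that of $\Lambda^i\,dy$. By
monotonicity the convergence is uniform. Consequently
$\sup_{|t|\le H}|X^j_t|=\oP(H)$, and integrals of continuous functions against
these measures, or their products, converge in probability.

Under both rules, $V^{jk}$ loses the pairs that lie on opposite sides of the
gluing point. It therefore decreases by
\begin{equation}
\label{eq:lost}
\frac{H^3}T\Big(2\Lambda^j\Lambda^k\iint_{y,z>0}(2-y-z)^+\,dy\,dz+\oP(1)\Big)
=\frac{H^3}T\Big(\frac83\Lambda^j\Lambda^k+\oP(1)\Big).
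\end{equation}

\paragraph{Truncation.}
The only other change concerns the $\OP(H)$ events $\tau=Hy$ with $|y|\le1$.
Their window loses a length $H(1-|y|)$, so $X^j_\tau=\oP(H)$ is replaced by
$-H(1-|y|)\Lambda^j+\oP(H)$, uniformly in $y$. This changes $\widehat C^{ij}$ by
$\OP(H^2/T)=\oP(1)$. Since $\int_{-1}^1(1-|y|)^2dy=2/3$, it adds
$(\frac23\Lambda^i\Lambda^j\Lambda^k+\oP(1))H^3/T$ to the first term of
$\widehat K^{ijk}$. Together with \eqref{eq:lost}, this gives \eqref{eq:border}
with $\beta=10/3$.

\paragraph{Trimming.}
Deleting these $\OP(H)$ events changes $\widehat C^{ij}$ by $\oP(H^2/T)$ and the
first term of $\widehat K^{ijk}$ by $\oP(H^3/T)$. It remains to account for the
factor $T/(T-2H)=1+O(H/T)$ and for $\check\Lambda^i=\hL^i+\OP(H/T)$. By
\eqref{eq:counts} we have $\E(X^j_t)^2\le cH$, so
$V^{jk}=T^{-1}\int X^j_tX^k_t\,dt=\OP(H)$. Hence both terms of
$\widehat K^{ijk}$ are $\OP(H)$, and they remain so after the above changes.
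The new normalization thus costs $\OP(H^2/T)=\oP(1)$. This gives
\eqref{eq:border} with $\beta=8/3$.

\medskip
If $H^3/T\to0$, all three estimators are consistent under either rule, and the
last step of Section~\ref{sec:theorem} applies as it stands.

\subsubsection{Necessity of $H_T^3/T\to0$}

Take $d=1$, $\mu^1=1/2$, any kernel of integral $1/2$, and
$\Theta=\{R:1\le|R|\le3\}$. Then $S-1$ is compound Poisson with $k$-th cumulant
$\E[S^k]/2$, which gives $\E S=2$, $\E S^2=8$ and $\E S^3=64$. Hence
$(\Lambda,C,K)=(1,4,32)$ and
\begin{equation*}
g_0(R)=\big(4-R^2,\;32-12R^2+2R^3\big)^\top .
\end{equation*}
The only real zero is $R_0=2$, so Assumptions 1--3 hold. Suppose that Assumption~4
holds and that $H_T^3/T\to\gamma\in(0,\infty]$ along a sequence of values of $T$.

If $\gamma<\infty$, then by \eqref{eq:border} the loss converges in probability,
uniformly on $\Theta$, to
\begin{equation*}
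\kappa_*(4-R^2)^2+(1-\kappa_*)(32+\beta\gamma-12R^2+2R^3)^2
\end{equation*}
for some $\kappa_*\in(0,1)$. The derivative of this function at $R=2$ is
$-48(1-\kappa_*)\beta\gamma\ne0$. So $2$ is not a minimizer, and $\widehat R_T$
avoids a fixed neighborhood of $2$ with probability tending to one.

If $\gamma=\infty$, then $\check K\to\infty$ in probability. With probability
tending to one,
\begin{equation*}
\widetilde{\mathcal L}_T(R)-\widetilde{\mathcal L}_T(-R)
=8(1-\kappa)\,\check\Lambda R^3\,(\check K-3R^2\check C)>0
\quad\text{for all }R\in[1,3],
\end{equation*}
and then $\widehat R_T\le-1$. In both cases $\widehat G_T$ does not converge to
$G_0=1/2$. \qed

\section{Conclusion}
\label{sec:conclusion}

On the circle, the empirical cumulants used by NPHC are multilinear forms in a
Poisson sum of independent centered clusters. Their means come from single
clusters, and their variances come from linked groups of at most three. This
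proves the consistency of NPHC for all windows with $H_T\to\infty$ and
$H_T^2/T\to0$, using only the cluster representation and a sixth moment of the
cluster size. With the truncation or trimming rule, the admissible windows are
exactly those that also satisfy $H_T^3/T\to0$.

\end{document}
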